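# Second-order exact adaptive pointwise estimation on Sobolev classes of densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a probability density on $\mathbb R^d$ at a fixed point, when it belongs to a Sobolev class of unknown regularity and unknown radius. Butucea found the leading term of the adaptive minimax risk for $d=1$, a known radius and a grid of regularities. We show that this term is followed by a negative correction of relative order $(\log\log n/\log n)^{1/2}$, and we find its constant. The correction is the first term of an infinite expansion, all of whose terms we obtain from one explicit formula. A single estimator attains this formula over a continuum of classes, and a matching lower bound holds for each class separately.

**Keywords.** Density estimation, pointwise risk, sharp adaptation, second-order minimax risk.

**MSC.** Primary 62G07; secondary 62G20.

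## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\mathbb R^d$, and suppose that $f(x_0)$ is to be estimated under the loss $|\cdot|^q$, $q>0$. Write $\mathcal Ff(u)=\int f(x)e^{-iu\cdot x}dx$. For $\beta>d/2$ and $L>0$, the Sobolev class $W(\beta,L)$ consists of the continuous probability densities such that
$$\|f\|_{(\beta)}^2:=(2\pi)^{-d}\int|\mathcal Ff(u)|^2|u|^{2\beta}du\le L^2 .$$
When $\beta$ is known, the optimal rate is $n^{-r/2}$, where $r=1-d/(2\beta)$. When it is unknown, a logarithmic factor is lost.

Lepski [11] discovered this loss in the Gaussian white noise model. Brown and Low [3] explained it by a constrained risk inequality, and Cai and Low [5] by a between-class modulus of continuity. Exact constants in that model are due to Lepski and Spokoiny [12] for Hölder classes and to Tsybakov [15] for Sobolev classes. Klemelä and Tsybakov [10] extended them to several dimensions and to general scales of classes.

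For densities, the closest result is Theorem 2.2 of Butucea [4]. It gives the exact constant in front of $(\log n/n)^{r/2}$ when $d=1$, $L$ is known, and $\beta$ lies in a finite grid whose largest element tends to infinity. Later work gives adaptive rates under independence structures (Rebelles [14]), in regions of low density (Patschkowski and Rohde [13]) and on irregular domains (Bertin and Klutchnikoff [1]).

These results determine the adaptive risk at best up to a factor $1+o(1)$. More is known for normal means. Bickel [2] studied minimax estimation subject to doing well at one point. For the related problem of a sparse mean vector, higher-order terms were found by Johnstone [9]; see also Guo, Weng and Maleki [8]. In those expansions a threshold $t$ is effectively replaced by $t-\sqrt{2\log t}$. We know of no corresponding result for adaptation over a scale of smoothness classes, for densities or in white noise.

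We prove such a result here. It holds in every dimension, with $\beta$ and $L$ both unknown and ranging over intervals, and it contains the risk bounds of [4] as its first-order consequence. The main difficulty is the upper bound. In the normal means problem, hard thresholding attains the second-order term and soft thresholding does not [8]. Bandwidth selection on a fine grid changes the estimate in small steps, so it resembles soft thresholding. We therefore use the usual high-threshold tests only to locate the bandwidth within a power of $\log n$. The estimate is then computed inside that window, with much lower thresholds.

## 2 Results

Throughout, $\ell=\log n$ and $m=\log\log n$. Fix $q>0$, $\beta_*>d/2$, $0<L_*\le L^*$ and $A>0$. The radius $L$ ranges over $[L_*,L^*]$ and the regularity over $B_n=[\beta_*,\beta^*]$, where $\beta^*$ may be constant or depend on $n$. As in [4], we use the truncated classes
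$$W_n(\beta,L)=\{f\in W(\beta,L): f(x_0)\ge\rho_n\}.$$
We assume that
$$\beta_*<\beta^*=o(\ell/m),\qquad \ell^{-A}\le\rho_n=o(1).\tag{2.1}$$
For an estimator $f_n$ of $f(x_0)$ and a normalization $\psi$, which may depend on $y=f(x_0)$, put
$$R_{n,\beta,L}(f_n,\psi)=\sup_{f\in W_n(\beta,L)}\psi^{-1}\big(E_f|f_n-f(x_0)|^q\big)^{1/q}.$$
This is the $q$-th root of the maximal risk in [4].

Let $r_*$ and $r^*$ be the values of $r=1-d/(2\beta)$ at $\beta_*$ and $\beta^*$. Define the kernel $K_\beta$ and its norm $\nu_\beta$ by
$$\mathcal FK_\beta(u)=\frac1{1+|u|^{2\beta}},\qquad \nu_\beta^2=\|K_\beta\|_2^2=c_d\,\Gamma(2-r)\Gamma(1+r),\tag{2.2}$$
where $c_d$ is $(2\pi)^{-d}$ times the volume of the unit ball. For $\theta>0$ let
$$\omega(\theta)=\nu_\beta\,r^{-\frac{1+r}2}(1-r)^{-\frac{1-r}2}L^{1-r}\Big(\frac{\theta^2y}{n}\Big)^{r/2}.\tag{2.3}$$
The first-order normalization is
$$\psi_{n,\beta}=\omega\big(\sqrt{q(1-r)\ell}\,\big).$$
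For $d=1$ it equals $c(\beta,L,q,f(x_0))(\ell/n)^{r/2}$, with the constant (2.15) of [4].

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Our normalization is
$$\Psi_{n,\beta}=\max_{\theta>0}\ \omega(\theta)\,\Phi(t-\theta)^{1/q},\qquad t^2=t_{n,\beta}^2=q(r^*-r)\,\ell .\tag{2.4}$$
Equivalently,
$$\frac{\Psi_{n,\beta}}{\psi_{n,\beta}}=\Big(1-\frac\beta{\beta^*}\Big)^{r/2}Q_r(t),\qquad Q_r(t)=\max_{x>0}\,x^r\,\Phi\big(t(1-x)\big)^{1/q}.\tag{2.5}$$
Lemma 3.4 shows that, as $t\to\infty$,
$$Q_r(t)=1-\frac rt\Big(a+\frac{\Phi(-a)}{\varphi(a)}\Big)+O\Big(\frac{\log t}{t^2}\Big),\qquad a=\sqrt{2\log\frac{t}{qr\sqrt{2\pi}}}.\tag{2.6}$$

### 2.1 Adaptive estimation procedure

The procedure has three steps. It uses $q$, $\beta_*$ and $\beta^*$, but not $L_*$, $L^*$ or $\rho_n$.

*Step 1: kernel estimators.* Put $N=\lceil\ell\rceil$, $\Delta=4m/N$ and $z_j=(1-r^*)\ell+j\Delta$. Let $J$ be the largest index with $z_J\le(1-r_*/2)\ell$. For $0\le j\le J$ define
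$$\gamma_j=\frac{d\ell}{2z_j},\qquad h_j=e^{-z_j/d}=n^{-1/(2\gamma_j)},\qquad T_j=\frac1{nh_j^d}\sum_{l=1}^nK_{\gamma_j}\Big(\frac{X_l-x_0}{h_j}\Big).$$
Let $\hat y$ be $n^{-1/2}$ times the number of observations in the cube of volume $n^{-1/2}$ centred at $x_0$. For $i<j$ set
$$\hat s_j^2=\frac{\hat y\,\nu_{\gamma_j}^2}{nh_j^d},\qquad \hat s_{ij}^2=\big(\hat s_j^2-\tfrac12\hat s_i^2\big)_+ .$$

*Step 2: localization.* Let
$$\lambda^2=10(q+1)m,\qquad \tau_j^2=qj\Delta+\lambda^2 .$$
Call $j$ *flagged* if $|T_j-T_i|>\tau_j\hat s_{ij}$ for some $i$ with $(j-N)_+\le i<j$. Let $\hat\jmath$ be the largest flagged index, or $0$ if there is none. The *window* is the set of indices from $j_-=(\hat\jmath-N)_+$ to $j_+=\min(\hat\jmath+N,J)$.

*Step 3: estimation in the window.* Start from $U_{j_-}=T_{j_-}$. For $j_-<j\le j_+$, let $U_j$ be the point of $[T_j-2\lambda\hat s_j,\,T_j+2\lambda\hat s_j]$ nearest to $U_{j-1}$. The estimator is
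$$f_n^*=U_{j_+}.\tag{2.7}$$

The kernels and the use of a preliminary estimate of $f(x_0)$ come from [4, 15]. It is also remarked in [4] that an unknown radius can be absorbed by refining the grid of regularities. Pairwise comparisons with bandwidth-dependent thresholds come from [11, 12]. Step 3 is a variant of the intersection of confidence intervals of Goldenshluger and Nemirovski [7]. The second-order gain comes from separating Steps 2 and 3, and from the term $-\frac12\hat s_i^2$ in the thresholds.

### 2.2 Statement of results

Let $B_-=\{\beta\in B_n:t^2\ge m\}$. For $\beta\in B_-$ put
$$\varepsilon_{n,\beta}=\big(\sqrt m/t\big)^{1+\min(1,qr)}.$$

**Theorem 2.1.** *Assume (2.1) and fix $A'>0$. There are constants $C$ and $C'$, of which only $C'$ depends on $A'$, such that the following holds for all large $n$ and all $L\in[L_*,L^*]$.*

*The estimator (2.7) satisfies*
$$R_{n,\beta,L}(f_n^*,\Psi_{n,\beta})\le1+C\varepsilon_{n,\beta}\qquad\text{for every }\beta\in B_- .\tag{2.8}$$
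*At the upper end of the scale it satisfies*
$$\sup_{\beta\in B_n\setminus B_-}R_{n,\beta,L}\big(f_n^*,\omega(\sqrt m)\big)\le C,\qquad R_{n,\beta^*,L}\big(f_n^*,n^{-r^*/2}\big)\le C.\tag{2.9}$$
*Conversely, any estimator $f_n$ such that*
$$R_{n,\beta^*,L}\big(f_n,n^{-r^*/2}\big)\le\ell^{A'}\tag{2.10}$$
*satisfies*
$$R_{n,\beta,L}(f_n,\Psi_{n,\beta})\ge1-C'\Big(\frac m{t^2}+\rho_n\Big)\qquad\text{for every }\beta\in B_- .\tag{2.11}$$

Condition (2.10) asks only for the optimal rate on the smoothest class, up to a power of $\log n$.

To read the theorem, take $\rho_n=O(1/\ell)$, which includes the largest classes allowed in [4], and fix $\beta<\liminf\beta^*$. Then $t\asymp\sqrt\ell$, and both remainders are $O(\ell^{-1/2-c})$ for some $c>0$. By (2.5) and (2.6), the best possible normalization on $W_n(\beta,L)$ is
$$\psi_{n,\beta}\Big(1-\frac\beta{\beta^*}\Big)^{r/2}\left\{1-r\sqrt{\frac{\log\log n}{q(r^*-r)\log n}}\ \Big(1+O\Big(\frac1{\log\log n}\Big)\Big)\right\}.$$
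More is true. Every term of the asymptotic series $a+\Phi(-a)/\varphi(a)\sim a+a^{-1}-a^{-3}+3a^{-5}-\cdots$ contributes more to (2.6) than the remainders do, so every term is exact. If $qr\ge1$, for instance for quadratic loss and $\beta\ge d$, the two bounds agree up to a relative error $O(\log\log n/\log n)$.

The theorem also gives an expansion of the minimax value whose limit was found in [4].

**Corollary 2.2.** *Assume (2.1), $\liminf\beta^*>\beta_*$ and $\beta^*=O(\sqrt\ell)$. Let $B\subseteq B_n$ be any set containing $\beta_*$ and $\beta^*$, and write $t_*=t_{n,\beta_*}$. Then*
$$\inf_{f_n}\sup_{\beta\in B}R_{n,\beta,L}(f_n,\psi_{n,\beta})=\Big(1-\frac{\beta_*}{\beta^*}\Big)^{r_*/2}Q_{r_*}(t_*)+O(\varepsilon_{n,\beta_*}+\rho_n),$$
*and $f_n^*$ attains the right-hand side.*

Conditions (2.1), (2.3) and (2.4) of [4] imply these assumptions, and the right-hand side tends to $1$ when $\beta^*\to\infty$. Taking for $\beta^*$ the last point of the grid in [4] gives her bounds (2.16) and (2.18) for our estimator, the latter through (2.9). Taking the next-to-last point gives her lower bound (2.17).

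**Remark.** For fixed $\beta<\beta^*$ with $qr\ge1$, the order $m/t^2$ in (2.11) cannot be improved in general. Run the procedure with $r^*$ lowered by $A'm/\ell$. The class $W(\beta^*,L)$ lies in a class of the lowered regularity and of bounded radius, so (2.9) still gives (2.10). Meanwhile $\Psi_{n,\beta}$ is multiplied by at most $1-cA'm/\ell$. For large $A'$ this gain exceeds the remainder in (2.8). We do not claim that the remainder is optimal when $qr<1$. The numerical constants in the procedure are chosen for the proof and are not tuned for moderate $n$.

Sections 3 and 4 collect the tools. The upper bounds are proved in Section 5, and the lower bound and the corollary in Section 6.

## 3 Auxiliary results

We take $x_0=0$. The positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $d,q,\beta_*,L_*,L^*,A$, and in Section 6 also on $A'$. All statements hold for large $n$, uniformly in $\beta$, $L$ and $f\in W_n(\beta,L)$.

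A quantity is *negligible* if it is $O(\ell^{-K})$ for every $K$. By (2.1), $h_0$ is negligible, and hence so is every $h_j$. We also have $\beta\le\ell$, $J+1\le\ell^2$, $nh_j^d\ge n^{r_*/2}$ and $\lambda\le\tau_j\le C\sqrt\ell$.

Polar coordinates and the beta integral give the formula for $\nu_\beta$ in (2.2). For $r\beta/\gamma<2$ they also give
$$b_{\gamma,\beta}^2:=(2\pi)^{-d}\int\frac{|u|^{4\gamma-2\beta}}{(1+|u|^{2\gamma})^2}du=c_d\,\frac d{2\gamma}\,\Gamma\Big(2-\frac{r\beta}\gamma\Big)\Gamma\Big(\frac{r\beta}\gamma\Big).\tag{3.1}$$
With $b_\beta=b_{\beta,\beta}=\|K_\beta\|_{(\beta)}$, it follows that
$$\nu_\beta\asymp1,\qquad b_\beta^2=\frac{1-r}r\nu_\beta^2,\qquad\|K_\beta\|_\infty=K_\beta(0)=\nu_\beta^2+b_\beta^2=\frac{\nu_\beta^2}r,\qquad\omega(\theta)\asymp\Big(\frac{\theta^2y}n\Big)^{r/2}.\tag{3.2}$$
Define $h(\theta)$ by $h(\theta)^{2\beta}=(1-r)\theta^2y/(rnL^2)$. Substitution in (2.3) shows that
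$$Lb_\beta\,h(\theta)^{\beta-d/2}=(1-r)\,\omega(\theta),\qquad\nu_\beta\sqrt{\frac y{nh(\theta)^d}}=\frac{r\,\omega(\theta)}\theta.\tag{3.3}$$

**Lemma 3.1.** *Let $\alpha=\frac12\min(1,\beta_*-d/2)$. Then $\|\mathcal Ff\|_1\le C$, and in particular $y\le C$. For $h>0$ and $\gamma\ge d/(2-r_*)$,*
$$\int K_\gamma^2(x/h)\,|f(x)-y|\,dx\le Ch^{d+\alpha}.$$

*Proof.* Use $|\mathcal Ff|\le1$ on the unit ball and the Cauchy–Schwarz inequality outside it. This gives $\int|\mathcal Ff|(1+|u|^\alpha)du\le C$, and hence $|f(x)-y|\le C|x|^\alpha$.

It remains to bound $\int K_\gamma^2(x)|x|^\alpha dx$ uniformly in $\gamma$. The function $w=\mathcal FK_\gamma$ is radial and decreases from $1$ to $0$. Integration by parts in the radius gives $\|\nabla w\|_1\le C(1+\|w\|_1)\le C$. By Plancherel's formula,
$$\int K_\gamma^2(x)|e^{iz\cdot x}-1|^2dx\le\|w(\cdot+z)-w\|_2^2\le\|w(\cdot+z)-w\|_1\le C\min(|z|,1).$$
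Integrate against $|z|^{-d-\alpha}dz$. The left side becomes a constant multiple of $\int K_\gamma^2|x|^\alpha dx$. The right side is finite because $0<\alpha<1$. $\square$

Write
$$T_j=y+\mu_j+\zeta_j,\qquad\mu_j=E_fT_j-y,\qquad\bar\mu_k=\max_{j\ge k}|\mu_j|.$$
Let $s_j$ and $s_{ij}$ be defined like $\hat s_j$ and $\hat s_{ij}$, with $y$ in place of $\hat y$. Then
$$s_j\asymp y^{1/2}n^{-r^*/2}e^{j\Delta/2},\qquad e^{N\Delta/2}=\ell^2.\tag{3.4}$$

**Lemma 3.2.** *We have $\operatorname{Var}\zeta_j=s_j^2(1+O(\ell^{-2}))$. For $i<j$,*
$$\tfrac13s_j^2\le s_{ij}^2\le s_j^2,\qquad\operatorname{Var}(\zeta_j-\zeta_i)\le s_{ij}^2(1+C\ell^{-2}).$$
*If $r\beta/\gamma_k<2$, then*
$$\bar\mu_k\le Lb_{\gamma_k,\beta}\,h_k^{\beta-d/2}+C/n.\tag{3.5}$$

*Proof.* The function $G_j=h_j^{-d}K_{\gamma_j}(\cdot/h_j)$ has Fourier transform $w_j(u)=(1+|u|^{2\gamma_j}/n)^{-1}$. Outside the unit ball, $w_j$ increases with $j$. Inside it, $1-1/n\le w_j\le1$.

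We have $\mu_j=(2\pi)^{-d}\int(w_j-1)\mathcal Ff$. The unit ball contributes at most $C/n$. Outside it, $1-w_j\le1-w_k$ for $j\ge k$, and the Cauchy–Schwarz inequality gives (3.5).

By Lemma 3.1, $|\int G_jf|\le C$ and $\int G_j^2|f-y|\le Ch_j^{\alpha-d}$. Since $ns_j^2=y\|G_j\|_2^2\asymp yh_j^{-d}$ and $h_j^\alpha/y$ is negligible, the formula for $\operatorname{Var}\zeta_j$ follows. In the same way,
$$\operatorname{Var}(\zeta_j-\zeta_i)\le\frac yn\|G_j-G_i\|_2^2+C\ell^{-2}s_j^2 .$$
Finally $\int w_i(w_j-w_i)\ge-C/n$, so
$$0\le\|G_j-G_i\|_2^2\le\|G_j\|_2^2-\|G_i\|_2^2+C/n .$$
This gives $s_i^2\le s_j^2(1+C/n)$ and the remaining assertions. $\square$

Call an index $k$ *admissible* for $f$ if $k+2N\le J$ and $\bar\mu_k\le\ell s_k$. Put $z(\theta)=-d\log h(\theta)$, and let $k(\theta)$ be the least $j\ge0$ with $z_j\ge z(\theta)$.

**Lemma 3.3.** *Let $1\le\theta\le\ell^{3/4}$ and $k=k(\theta)$. Then $z(\theta)=(1-r)(\ell+O(m))$, the index $k$ is admissible, and*
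$$\bar\mu_k\le(1-r+Cm/\ell)\,\omega(\theta).$$
*If $k\ge1$, then also $s_k=(1+O(m/\ell))\,r\omega(\theta)/\theta$ and $\tau_k^2=t^2+O(m)$.*

*Proof.* The logarithms of $\theta$, $y$, $L$, $r$ and $1-r$ are all $O(m)$, which gives the formula for $z(\theta)$. If $k\ge1$, then $0\le z_k-z(\theta)\le\Delta\le4m/\ell$. If $k=0$, then $z(\theta)\le z_0\le(1-r)\ell$. Since $1-r\ge c/\ell$, in both cases
$$z_k=(1-r)(\ell+O(m)).$$
Hence $k+2N\le J$, $\tau_k^2=q(z_k-z_0)+\lambda^2=t^2+O(m)$, and $\gamma_k/\beta=1+O(m/\ell)$.

By (2.2) and (3.1), the ratios $\nu_{\gamma_k}/\nu_\beta$ and $b_{\gamma_k,\beta}/b_\beta$ are then $1+O(m/\ell)$. Since $h_k\le h(\theta)$, the bias bound follows from (3.5) and (3.3); the term $C/n$ is absorbed because $\omega(\theta)\ge c\ell^{-A/2}n^{-1/2}$. By (3.3) again,
$$s_k=(1+O(m/\ell))\,e^{(z_k-z(\theta))/2}\,r\omega(\theta)/\theta .$$
This proves the formula for $k\ge1$. For every $k$ it gives $\bar\mu_k\le C\theta s_k\le\ell s_k$. $\square$

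The next lemma lets us replace $\omega$ by one of its tangent lines. The link between linear estimators and tangents to the modulus of continuity is taken from Donoho [6].

**Lemma 3.4.** *For $t$ larger than a constant, uniformly in $r\in[r_*,1)$, the maximum in (2.4) is attained at a unique point $\theta^*\in[t/2,t]$, and*
$$\omega(\theta^*)\Big(1-r+\frac{r\theta}{\theta^*}\Big)\Phi(t-\theta)^{1/q}\le\Psi_{n,\beta}\qquad\text{for all }\theta\in\mathbb R.\tag{3.6}$$
*In this range $2^{-1/q}\le Q_r(t)\le1$, the function $Q_r(t)$ is nondecreasing in $t$ and nonincreasing in $r$, and (2.6) holds.*

*Proof.* The function $r\log\theta+q^{-1}\log\Phi(t-\theta)$ is strictly concave. For large $t$ its derivative is positive at $t/2$ and negative at $t$, which locates $\theta^*$.

Where the left side of (3.6) is positive, its logarithm is concave in $\theta$ and has zero derivative at $\theta^*$. This proves (3.6). The maximum in (2.5) may be restricted to $x\le1$, which gives the bounds and the monotonicity of $Q_r(t)$.

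Finally,
$$\log Q_r(t)=\max_{0\le x\le t/2}\Big\{r\log\Big(1-\frac xt\Big)+\frac1q\log\big(1-\Phi(-x)\big)\Big\}\le-\min_{x\ge0}\Big\{\frac{rx}t+\frac{\Phi(-x)}q\Big\}.$$
The minimum is attained where $\varphi(x)=qr/t$, that is, at $x=a$. Its value is $(r/t)(a+\Phi(-a)/\varphi(a))$. Taking $x=a$ in the maximum shows that the inequality loses only $O(a^2/t^2)$. $\square$

## 4 Exponential inequalities and applications

### 4.1 Exponential bounds

Define the events
$$\Omega_1=\big\{|\hat y-y|\le y\ell^{-2},\ \ |\zeta_j|\le\ell s_j\text{ for all }j\big\},\qquad\Omega=\Omega_1\cap\big\{|\zeta_j|\le\lambda s_j\text{ for all }j\big\}.$$

**Lemma 4.1.** *For $0\le x\le\ell$ and $i<j$,*
$$P_f(|\zeta_j|>xs_j)\le Ce^{-x^2/2},\qquad P_f(|\zeta_j-\zeta_i|>xs_{ij})\le Ce^{-x^2/2}.\tag{4.1}$$
*For all real $x$,*
$$P_f(\pm\zeta_j\ge xs_j)\le\Phi(-x)+C\ell^{-2}.\tag{4.2}$$
*Moreover, $P_f(\Omega_1^c)\le e^{-\ell^2/3}$ and $P_f(\Omega^c)\le C\ell^{-5q-3}$.*

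*Proof.* The variables $\zeta_j/s_j$ and $(\zeta_j-\zeta_i)/s_{ij}$ are sums of independent centred terms bounded by $C(nh_j^dy)^{-1/2}\le n^{-c}$. Their variances are controlled by Lemma 3.2. For $x\le\ell$, Bernstein's inequality bounds the probabilities in (4.1) by
$$2\exp\Big\{-\frac{x^2}{2(1+C\ell^{-2})}\Big\}\le Ce^{-x^2/2}.$$
The Berry–Esseen theorem gives (4.2).

The bias of $\hat y$ is $O(n^{-\alpha/(2d)})$. Bernstein's inequality for a binomial variable then gives $P_f(|\hat y-y|>y\ell^{-2})\le e^{-n^{1/4}}$. The last two claims follow from a union bound over at most $\ell^2$ indices, since $e^{-\lambda^2/2}=\ell^{-5q-5}$. $\square$

### 4.2 Probability of undershooting

We now show that $\hat\jmath$ rarely exceeds an admissible index by more than $N$. Each $U_j$ lies between $U_{j-1}$ and $T_j$. Hence, for every $i$ in the window,
$$f_n^*\text{ lies in the convex hull of }U_i,T_{i+1},\dots,T_{j_+}.\tag{4.3}$$

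**Lemma 4.2.** *On $\Omega_1$, if $j_+<k\le J$, there is an index $i$ with $(k-N)_+\le i<k$ such that*
$$|f_n^*-T_i|\le3\lambda s_i+s_k/\ell .$$

*Proof.* We have $|f_n^*-T_{j_+}|\le3\lambda s_{j_+}$. If $j_+\ge k-N$, take $i=j_+$.

Otherwise take $i=k-N$, and descend from $i$ to $j_+$ in steps of length $N$, the last possibly shorter. No index above $j_+$ is flagged. By (3.4),
$$|T_i-T_{j_+}|\le C\tau_ks_k\sum_{l\ge1}\ell^{-2l}\le C\ell^{-3/2}s_k .$$
In this case also $3\lambda s_{j_+}\le C\ell^{-3/2}s_k$. $\square$

**Theorem 4.3.** *Let $k$ be admissible and $\mathcal G_k=\Omega\cap\{\hat\jmath\le k+N\}$. Then*
$$E_f\big[|f_n^*-y|^q\,I(\mathcal G_k^c)\big]\le C\ell^{-2}s_k^q .$$

*Proof.* We split $\mathcal G_k^c$ into three parts.

(i) *The event $\Omega_1^c$.* We always have $|f_n^*-y|\le Cn$ and $s_k\ge1/n$, so Lemma 4.1 suffices.

(ii) *The event $(\Omega_1\setminus\Omega)\cap\{\hat\jmath\le k+N\}$.* Here $|f_n^*-y|\le C\ell^5s_k$. If $j_+\ge k$, this follows from (4.3) with $i=k$, from $j_+\le k+2N$ and from (3.4). If $j_+<k$, it follows from Lemma 4.2, because $k$ is not flagged and so $|T_i-T_k|\le2\tau_ks_k$. The contribution is at most $C\ell^{5q}s_k^q\,\ell^{-5q-3}$.

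(iii) *The events $\Omega_1\cap\{\hat\jmath=j\}$ with $j>k+N$.* Every $i\ge j-N$ exceeds $k$, so $|\mu_i|\le\ell s_k\le Cs_j/\ell$. By (4.3) with $i=j_-$ and (3.4), $|f_n^*-y|\le C\ell^3s_j$. Since $j$ is flagged, one of the $N$ preceding indices $i$ satisfies
$$|\zeta_j-\zeta_i|>(\tau_j-C/\ell)\,s_{ij}.$$
By (4.1), this has probability at most $CNe^{-\tau_j^2/2}\le C\ell^{-5q-4}e^{-qj\Delta/2}$. Now $s_j^qe^{-qj\Delta/2}\le Cs_0^q\le Cs_k^q$. Summing over at most $\ell^2$ values of $j$ gives a contribution of at most $C\ell^{-2q-2}s_k^q$. $\square$

## 5 Upper bound

On $\mathcal G_k$ we distinguish the cases $\hat\jmath\ge k$ and $\hat\jmath<k$. Lemma 5.1 handles the first. Lemma 5.2 handles the second and is the source of the factor $\Phi$ in (2.4).

**Lemma 5.1.** *On $\Omega$, for every $i$ in the window,*
$$|f_n^*-y|\le\max(|U_i-y|,\bar\mu_i)\le\bar\mu_i+4\lambda s_i .$$

*Proof.* On $\Omega$, the $j$-th interval of Step 3 contains $y+\mu_j$. Thus $U_j$ lies between $U_{j-1}$ and $y+\mu_j$, and induction gives the first inequality. The second follows from $|U_i-T_i|\le3\lambda s_i$ and $|\zeta_i|\le\lambda s_i$. $\square$

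**Lemma 5.2.** *Let $k\ge1$ be admissible, $\mathcal E=\Omega\cap\{\hat\jmath<k\}$ and $\tau=\tau_k+26\lambda^2/\tau_k$. There is a nonrandom $\theta\in[0,\tau+\lambda]$, depending on $f$, such that*
$$|f_n^*-y|\le\bar\mu_k+\theta s_k\ \text{ on }\mathcal E,\qquad P_f(\mathcal E)\le\Phi(\tau-\theta)+C\ell^{-2}.$$

*Proof.* If $\mathcal E$ is empty, take $\theta=0$. Otherwise define $\theta\ge0$ by
$$\bar\mu_k+\theta s_k=\frac{s_k}\ell+\max\Big\{\bar\mu_k+4\lambda s_k,\ \max_{(k-N)_+\le i<k}\big(|\mu_i|+4\lambda s_i\big)\Big\}.\tag{5.1}$$
The error bound on $\mathcal E$ follows from Lemma 5.1 with $i=k$ if $j_+\ge k$, and from Lemma 4.2 if $j_+<k$.

We claim that, for a nonrandom sign $\varsigma$,
$$\theta\le\tau+\varsigma\zeta_k/s_k\qquad\text{on }\mathcal E.\tag{5.2}$$
This gives $\theta\le\tau+\lambda$, and by (4.2) it gives the probability bound.

If the first term attains the maximum in (5.1), then $\theta=4\lambda+1/\ell$. In that case (5.2) holds with either sign, because $\tau\ge10\lambda$.

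Otherwise, let $i$ attain the maximum, let $\varsigma$ be the sign of $\mu_i$, and put $\xi=s_i/s_k$. All three are nonrandom. On $\mathcal E$ the index $k$ is not flagged, so
$$|T_i-T_k|\le\tau_k\hat s_{ik}\le\tau_ks_k(1-\xi^2/4)+s_k/\ell .$$
Since $|\mu_i|=\varsigma(T_i-T_k+\mu_k+\zeta_k-\zeta_i)$ and $|\zeta_i|\le\lambda\xi s_k$, we obtain
$$\theta\le\frac{\varsigma\zeta_k}{s_k}+\tau_k+\Big(5\lambda\xi-\frac{\tau_k\xi^2}4\Big)+\frac2\ell .$$
The bracket is at most $25\lambda^2/\tau_k$, and $2/\ell\le\lambda^2/\tau_k$. This proves (5.2). $\square$

No independence between the selected window and $\zeta_k$ is needed here, because the index $i$ in the last argument is nonrandom.

### 5.1 Proof of (2.9)

Suppose that $0$ is admissible. On $\mathcal G_0$ the window starts at $0$, so Lemma 5.1 gives $|f_n^*-y|\le\bar\mu_0+|\zeta_0|$. By (4.1) and Theorem 4.3,
$$(E_f|f_n^*-y|^q)^{1/q}\le C(\bar\mu_0+s_0).\tag{5.3}$$

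We show next that, for every fixed $C_0$,
$$(E_f|f_n^*-y|^q)^{1/q}\le C(C_0)\,\omega(\lambda)\qquad\text{whenever }t\le C_0\lambda.\tag{5.4}$$
Take $k=k(\lambda)$ and apply Lemma 3.3. If $k=0$, use (5.3) together with $\bar\mu_0\le C\omega(\lambda)$ and $s_0\le Cy^{1/2}n^{-r^*/2}\le C\omega(1)$.

If $k\ge1$, then $\lambda\le\tau_k\le C(C_0)\lambda$. On $\mathcal G_k$, apply Lemma 5.1 with $i=k$ when $\hat\jmath\ge k$, and Lemma 5.2 when $\hat\jmath<k$. In both cases the error is at most $\bar\mu_k+C(C_0)\lambda s_k\le C(C_0)\omega(\lambda)$. Theorem 4.3 completes the proof of (5.4), which contains the first part of (2.9).

Now let $\beta=\beta^*$. If $y\le1/m$, then $\omega(\lambda)\le Cn^{-r^*/2}$ and (5.4) applies. If $y>1/m$, then (3.5) with $\gamma_0=\beta^*$ gives $\bar\mu_0\le Cn^{-r^*/2}\le C\sqrt m\,s_0$. So $0$ is admissible, and (5.3) gives the second part of (2.9). $\square$

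### 5.2 Proof of (2.8)

Write $\Psi=\Psi_{n,\beta}$. If $\sqrt m\le t\le C_0\lambda$, then $\Psi\ge c\,\omega(\lambda)$ and $\varepsilon_{n,\beta}$ is bounded away from zero, so (2.8) follows from (5.4).

Assume therefore that $v:=\lambda/t<1/C_0$. The constant $C_0$ will be chosen large, and the constants below do not depend on it. Note that $m/\ell\le Cv^2$.

Let $k=k(\theta^*)$. Since $z(\theta^*)-z_0=t^2/q+O(m)>0$, we have $k\ge1$. Lemmas 3.3 and 3.4 give
$$\Psi\asymp\omega(\theta^*)\asymp\omega(t)\asymp ts_k,\qquad\tau=t+O(tv^2),$$
where $\tau$ is as in Lemma 5.2.

*The event $\mathcal E$.* Take $\theta$ from Lemma 5.2, and put $D=\bar\mu_k+\theta s_k$, $p=P_f(\mathcal E)$ and $\theta'=\theta-\tau+t$. Then $\theta'\le t+\lambda$ and $p\le\Phi(t-\theta')+C\ell^{-2}$. By Lemma 3.3,
$$D\le\omega(\theta^*)\Big(1-r+\frac{r\theta'}{\theta^*}\Big)+Cv^2\Psi.\tag{5.5}$$
By (3.6), the tangent line in (5.5) is at most $\Psi\,\Phi(\lambda)^{-1/q}\le(1+C\ell^{-2})\Psi$ at the point $t-\lambda$. Between $t-\lambda$ and $t+\lambda$ it increases by at most $Cv\Psi$. This gives the first inequality below, and (3.6) at the point $\theta'$ gives the second:
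$$(D/\Psi)^q\le1+C_1v,\qquad(D/\Psi)^q\,p\le1+Cv^2.\tag{5.6}$$

*The event $\mathcal G_k\setminus\mathcal E$.* Here $k\le\hat\jmath\le k+N$, so the window contains $k,\dots,k+N$. Moreover,
$$0\le z(\lambda)-z(\theta^*)=2(1-r)\log(\theta^*/\lambda)\le2m<N\Delta .$$
Thus $k\le k(\lambda)\le k+N$. By Lemma 5.1 with $i=k(\lambda)$ and Lemma 3.3,
$$|f_n^*-y|\le C\omega(\lambda)\le\delta\Psi,\qquad\delta=Cv^r .$$

*Conclusion.* Choose $C_0$ so large that also $\delta^q\le1/2$. By Theorem 4.3,
$$\Psi^{-q}E_f|f_n^*-y|^q\le(D/\Psi)^qp+\delta^q(1-p)+C\ell^{-2}.$$
If $1-p\ge2C_1v$, the first inequality in (5.6) bounds the first two terms by $1+C_1v-(1-p)/2\le1$. If $1-p<2C_1v$, the second inequality bounds them by $1+Cv^2+Cv^{1+qr}$. Since $v\asymp\sqrt m/t$, this proves (2.8). $\square$

## 6 Lower bound

As in [3, 4, 11, 15], we compare two densities. To reach the accuracy of (2.11), the perturbation must use almost all of the radius $L$, and the normal fluctuations of the log-likelihood ratio must be retained.

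If $t\le C_0\sqrt m$, then (2.11) is trivial for $C'\ge C_0^2$. We therefore assume $t>C_0\sqrt m$, with $C_0$ large. In this section $\omega$ and $h(\theta)$ are evaluated at $y=\rho_n$.

### 6.1 The two densities

Let $\chi\ne0$ be smooth, even, nonnegative and supported in $\{|u|\le1/2\}$. Let $p_0$ be the density proportional to $(\mathcal F^{-1}\chi)^2$. Then $\mathcal Fp_0$ is nonnegative and supported in the unit ball. Define
$$f_0(x)=\kappa^dp_0(\kappa x),\qquad\kappa^dp_0(0)=y=\rho_n .$$
For large $n$ we have $\kappa\le1$. Hence $\|f_0\|_{(\gamma)}^2\le c_d\kappa^{2\gamma+d}\le C\rho_n^2$ for every $\gamma>d/2$. In particular, $f_0\in W_n(\beta^*,L)$.

Let $\theta\in[t/4,t]$, $h=h(\theta)$ and $\eta=C_2(\rho_n+1/\ell)$, with $C_2\ge1$. By Lemma 3.3 and (2.1), $h$ is negligible. Put $g=a_0K_\beta(\cdot/h)$, where $a_0=(1-\eta)Lh^{\beta-d/2}/b_\beta$. By (3.2) and (3.3),
$$\|g\|_{(\beta)}=(1-\eta)L,\qquad g(0)=\|g\|_\infty=(1-\eta)\omega(\theta),\qquad\frac ny\|g\|_2^2=(1-\eta)^2\theta^2.\tag{6.1}$$
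Define
$$\bar g=\int f_0\,g,\qquad V=\frac{g-\bar g}y,\qquad f_1=f_0\,(1+V).$$
Let $P_0$ and $P_1$ be the laws of the sample under $f_0$ and $f_1$, and let $\Lambda=\sum_l\log(1+V(X_l))$ be the log-likelihood ratio.

**Lemma 6.1.** *If $C_2$ is large enough, then $f_1\in W_n(\beta,L)$ and*
$$(1-\eta-1/\ell)\,\omega(\theta)\le f_1(0)-y\le n^{-c}y .$$
*There is a number $\vartheta\in[\theta/2,\theta]$ such that, uniformly in $x$,*
$$P_1(\Lambda\le x)=\Phi\Big(\frac{x-\vartheta^2/2}\vartheta\Big)+O(\ell^{-2}).$$

*Proof.* The function $\pi_0=(2\pi)^{-d}\mathcal Ff_0/y$ is a probability density on the unit ball, and $0\le\mathcal Fg\le a_0h^d$. Therefore $0\le\bar g\le ya_0h^d\le C\omega(\theta)h^d$. It follows that
$$\|V\|_\infty\le C\omega(\theta)/y\le n^{-c}.$$
Thus $f_1$ is a density, and $f_1(0)-y=g(0)-\bar g$ satisfies the stated bounds.

Next, $f_1=(1-\bar g/y)f_0+f_0g/y$ and $\mathcal F(f_0g/y)=\pi_0*\mathcal Fg$. By Jensen's inequality,
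$$\|f_0g/y\|_{(\beta)}^2\le(2\pi)^{-d}\int|\mathcal Fg(u)|^2(|u|+1)^{2\beta}du .$$
Since $\beta\le\ell$, the region $|u|\ge\ell^2$ contributes at most $(1+C/\ell)\|g\|_{(\beta)}^2$. The region $|u|<\ell^2$ contributes at most $Cb_\beta^{-2}(2\ell^2h)^{2\beta+d}$, which is negligible because $b_\beta^{-2}\le C\ell$. Hence
$$\|f_1\|_{(\beta)}\le C\rho_n+(1-\eta)L+C/\ell\le L$$
for $C_2$ large.

Finally, let $\vartheta^2=n\int V^2f_0=ny^{-2}\big(\int g^2f_0-\bar g^2\big)$. Lemma 3.1 applied to $f_0$, the bound on $\bar g$ and (6.1) give
$$\vartheta^2=(1-\eta)^2\theta^2(1+O(\ell^{-2})),$$
so $\theta/2\le\vartheta\le\theta$. Expand the logarithm, using $\int Vf_0=0$ and $\|V\|_\infty\le n^{-c}$. Under $P_1$, the sum $\Lambda$ has mean $\frac12\vartheta^2(1+O(n^{-c}))$ and variance $\vartheta^2(1+O(n^{-c}))$, and its terms are $O(n^{-c})$. Since $1\le\vartheta\le C\sqrt\ell$, the Berry–Esseen theorem gives the last claim. $\square$

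### 6.2 Proof of (2.11)

Put $C_3=q(A+A'+2)$ and choose
$$\theta=\theta^*-8(C_3+1)\,m/t .$$
For $C_0$ large, $\theta\in[t/4,t]$. Let $f_n$ satisfy (2.10), and let $F=\{|f_n-y|\ge\omega(\theta)/\ell\}$. We have $\omega(\theta)\ge c\ell^{-A/2}n^{-r/2}$ and $n^{-q(r^*-r)/2}=e^{-t^2/2}$. Markov's inequality therefore gives
$$P_0(F)\le\Big(\frac{\ell^{A'+1}n^{-r^*/2}}{\omega(\theta)}\Big)^q\le\exp\Big(-\frac{t^2}2+C_3m\Big).$$
With $x=t^2/2-(C_3+1)m$, it follows that
$$P_1(F,\ \Lambda\le x)\le e^xP_0(F)\le1/\ell .$$
Using $(t^2-\vartheta^2)/(2\vartheta)\ge t-\vartheta$ and $t/8\le\vartheta\le\theta$, we get
$$\frac{x-\vartheta^2/2}\vartheta\ge t-\theta-\frac{8(C_3+1)m}t=t-\theta^*\ge0 .$$
By Lemma 6.1,
$$P_1(F^c)\ge\Phi(t-\theta^*)-2/\ell\ge(1-4/\ell)\,\Phi(t-\theta^*).$$

On $F^c$ we have $|f_n-f_1(0)|\ge(1-\eta-2/\ell)\,\omega(\theta)$. Also $\omega(\theta)\ge(1-Cm/t^2)\,\omega(\theta^*)$ and $1/\ell\le Cm/t^2$. Consequently,
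$$\big(E_{f_1}|f_n-f_1(0)|^q\big)^{1/q}\ge\Big(1-C\Big(\frac m{t^2}+\rho_n\Big)\Big)\,\omega(\theta^*)\,\Phi(t-\theta^*)^{1/q}.$$
The product of the last two factors is $\Psi_{n,\beta}$ at the level $y$. Evaluating $\Psi_{n,\beta}$ at the level $f_1(0)$ instead multiplies it by at most $1+n^{-c}$. This proves (2.11) and completes the proof of Theorem 2.1. $\square$

### 6.3 Proof of Corollary 2.2

Let $\mathcal V_n=(1-\beta_*/\beta^*)^{r_*/2}Q_{r_*}(t_*)$. The assumptions give $t_*\asymp\sqrt\ell$ and $c\le\mathcal V_n\le1$.

For the lower bound, it suffices to consider estimators whose maximal risk is at most $1$. Since $\psi_{n,\beta^*}\le C\ell^{1/2}n^{-r^*/2}$, they satisfy (2.10) with $A'=1$. Apply (2.11) at $\beta_*$, together with (2.5).

For the upper bound, (2.8), (2.5) and Lemma 3.4 give, for $\beta\in B_-$,
$$R_{n,\beta,L}(f_n^*,\psi_{n,\beta})\le(1-\beta_*/\beta^*)^{r_*/2}\,Q_{r_*}(t)\,(1+C\varepsilon_{n,\beta}).\tag{6.2}$$
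There are three ranges of $t$.

* If $t_*/4\le t\le t_*$, then $Q_{r_*}(t)\le Q_{r_*}(t_*)$ and $\varepsilon_{n,\beta}\le16\varepsilon_{n,\beta_*}$. So (6.2) is at most $\mathcal V_n+C\varepsilon_{n,\beta_*}$.
* If $\ell^{1/8}\le t<t_*/4$, then (2.6) gives $1-Q_{r_*}(t)\ge(\frac12-o(1))\,r_*\sqrt m/t$, while $\varepsilon_{n,\beta}=o(\sqrt m/t)$ and $1-Q_{r_*}(t_*)\sim r_*\sqrt m/t_*$. So (6.2) is at most $\mathcal V_n$.
* If $t<\ell^{1/8}$, then (2.8) and (2.9) give $(E_f|f_n^*-f(0)|^q)^{1/q}\le C\omega(\ell^{1/8})$, with $\omega$ now evaluated at $f(0)$. Since $\beta^*=O(\sqrt\ell)$, there is a constant $c'>0$ with $\psi_{n,\beta}\ge\omega(c'\ell^{1/4})$. The normalized risk therefore tends to $0$ uniformly. $\square$
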